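# How wide must a variable-splitting PINN be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable splitting rewrites a partial differential equation (PDE) of order $k$ in $d$ variables as a first-order system and trains one network for each order of derivative. Song, Park and Kang proved that gradient flow for the resulting two-layer ReLU$^p$ physics-informed neural network (PINN) converges exponentially once the width exceeds roughly $\binom{d+k}{d}^6d^8$. They left the sharpness of this bound open. We determine the correct exponent for linear equations containing only $k$th-order terms, with normalized coefficients and data, a Dirichlet loss, fixed $p$, and a fixed number of separated collocation points.

The governing quantity is $D=\binom{d+k-2}{k-1}$, the number of outputs of the last auxiliary network. With their initialization, width $O(kD)$ suffices, and the threshold for convergence at their rate is $D^{1+o(1)}$ when both $d$ and $k$ grow. For fixed $k$, the worst-case exponent of $d$ is exactly $k-1$, in place of $6k+8$. For $p=2$ and $d\ge k$ with $k$ large, we also give an example with three interior points in which, with high probability, the loss never falls below $1/6$ if the width is below a fixed power of $D$. Shrinking the initial output weights removes both obstructions, and width $O(d+\log k)$ then suffices.

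## 1 Introduction

High-order equations in many variables are difficult to discretize on a mesh. PINNs [2] avoid the mesh by minimizing the residual of the equation at collocation points. Their loss contains derivatives of the network up to the order of the equation, which complicates training. Variable splitting addresses this by representing the derivatives of the solution with separate networks.

Song, Park and Kang [1] analyzed the gradient flow (GF) of this method. They recommend the *finest* splitting, in which every derivative of order below $k$ is an auxiliary variable. For this splitting, their Theorem 4.3 assumes

$$m>C\binom{d+k}{d}^{6}(d+1)^8\,p^{11}\,2^{6p}\Big(\log\frac{md}{\delta}\Big)^{4p},\tag{1}$$

where $m$ is the width. It concludes that, with probability at least $1-\delta$,

$$\mathcal L(t)\le e^{-\lambda_0t}\mathcal L(0)\qquad\text{for all }t\ge0,\tag{2}$$

where $\lambda_0$ is the least eigenvalue of a limiting Gram matrix. They leave open whether the bound is sharp [1, Remark 4.5], and ask for necessary conditions relating order, dimension and convergence [1, Section 6].

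After the finest splitting, the loss contains only first derivatives. In the setting studied here, $\lambda_0$ is bounded below independently of $d$ and $k$, and networks of constant width can attain zero loss. One might therefore expect the binomial factor in (1) to be an artifact of the proof.

In this paper we show that its first power is necessary. The last auxiliary network has $D$ outputs that share $m$ hidden neurons. When $m\ll D$, its random output vectors are nearly orthogonal, so their contributions cannot cancel. The flow spends most of its initial loss over a short distance and is left far from every global minimizer.

### 1.1 Related Work

**Sufficient Widths for PINNs** Gao, Gu and Ng [3] adapted the Gram matrix method of Du et al. [4] to second-order equations, and [1] extended it to arbitrary order. Xu et al. [5] improved the width and step size for the heat equation. Jin and Wu studied stochastic methods [6] and the extreme Gram eigenvalues [7] for the Poisson equation. Lyu [8] gave sufficient widths for vector-valued PINNs with general linear constraints, smooth activations and bounded initialization. The paper [9] studies when a small splitting loss forces convergence to the PDE solution. We know of no published width lower bound for training split PINNs that matches an upper bound in $d$ or $k$.

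**Lower Bounds for Two-layer Networks** The width lower bounds of [10, 11] for classification identify where a kernel analysis stops applying, and do not show that training fails there. Actual failures of ReLU training are known for zero initial biases [12] and for small initialization [13]. Our lower bounds concern the actual trajectory. Their cause is the number of outputs, and they disappear at large width.

**Techniques** Our upper bound uses the standard path-length argument [14] with the output-layer Gram matrix, as in [1, 16]. The benefit of a small initial output is familiar from lazy training [15]. The lower bounds use homogeneity identities of the kind found in [17] and a sorting device from compressed sensing [18]. The main new ingredients are a lower bound on the distance from the initialization to the global minimizers (Lemma C.2) and a trapping argument valid for all time (Appendix D).

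### 1.2 Main Contributions

All results concern the finest splitting under Assumption 2.1.

- We reduce the sufficient width (1) to $O(kD\log^{p+1}(2/\delta))$.
- We prove a lower bound that matches this up to a factor $k^2d\log^6D$ for every admissible collocation set. For fixed $k$ and a single interior point at the origin, it matches up to logarithms.
- For $p=2$ and $d\ge k\ge k_0$, we construct a problem for which a width of at least a fixed power of $D$ is needed for the loss to tend to zero at any rate.
- We show that rescaling the initial output weights lowers the sufficient width to $O(d+\log k)$ at fixed confidence.

## 2 Mathematical Setup

**The Equation and Its Finest Splitting** Let $d,k,p\ge2$ be integers. We consider

$$\sum_{|\alpha|=k}a_\alpha\,\partial^\alpha u=f\ \text{ in }\Omega\subset\mathbb R^d,\qquad u=g\ \text{ on }\partial\Omega .$$

As in the analysis of [1], the loss contains one boundary condition. We write $y=(x,\tfrac12)$ and assume $|y|\le1$ on $\overline\Omega$. Let $I_\ell$ be the set of multi-indices of size $\ell$, and put

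$$L=k-1,\qquad D_\ell=|I_\ell|,\qquad D=D_L=\binom{d+k-2}{k-1}.$$

For $0\le\ell\le L$, the network of *level* $\ell$ represents the derivatives of order $\ell$:

$$\phi_\ell(x)=\frac1{\sqrt m}\sum_{r=1}^m v_{\ell r}\,\sigma(w_{\ell r}\cdot y),\qquad \sigma(z)=z_+^p .$$

Here $v_{\ell r}\in\mathbb R^{I_\ell}$, and a hidden weight is written $w=(\bar w,b)\in\mathbb R^d\times\mathbb R$.

**Loss Function** For $v\in\mathbb R^{I_\ell}$, let $Hv$ be the $D_{\ell-1}\times d$ matrix with entries $(Hv)_{\alpha j}=v_{\alpha+e_j}$. Take interior points $x_1,\dots,x_{n_o}$ and boundary points $\tilde x_1,\dots,\tilde x_{n_b}$. At $x_i$, the split operator is a $D\times d$ matrix $A_i$ satisfying $\sum_{\beta+e_j=\alpha}(A_i)_{\beta j}=a_\alpha(x_i)$. The residuals are

$$s_i=\langle A_i,\nabla\phi_L(x_i)\rangle-f(x_i),\qquad \mu_{\ell i}=\nabla\phi_{\ell-1}(x_i)-H\phi_\ell(x_i),\qquad h_j=\phi_0(\tilde x_j)-g(\tilde x_j).$$

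The loss of [1], with unit weights on the matching terms and boundary weight $\nu>0$, is

$$\mathcal L=\frac1{2n_o}\sum_{i}\Big(s_i^2+\sum_{\ell=1}^L\|\mu_{\ell i}\|_F^2\Big)+\frac{\nu}{2n_b}\sum_jh_j^2 .$$

We abbreviate it as $\frac12|\mathbf r|^2$ with $\mathbf r=F(\theta)-F^*$. The vector $\theta$ collects all weights, and $F^*$ contains the weighted data.

**Assumption 2.1.** The $n=n_o+n_b$ collocation points are at mutual distance at least $\rho>0$. Moreover,

$$\max_i|f(x_i)|=1,\qquad \max_j|g(\tilde x_j)|\le1,\qquad 1\le\|A_i\|_F^2\le kD .$$

For example, $\sum_j\partial_j^k$ has $\|A_i\|_F^2=d\le D$. Throughout, positive constants such as $c$ and $C$ depend only on $n_o,n_b,\rho,\nu,p$, and never on $d,k,m$.

**Gradient Flow** All initial weights are independent. We take $w_{\ell r}(0)\sim N(0,I_{d+1})$, and each entry of $v_{\ell r}(0)$ is uniform on $\{\pm\gamma\}$, where $0\le\gamma\le1$. The initialization of [1] is $\gamma=1$.

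A *trajectory* is a locally absolutely continuous solution of $\dot\theta=-J^\top\mathbf r$, where $J$ is the Jacobian of $F$. For $p=2$, the undefined value $\sigma''(0)$ may be chosen anywhere in $[0,2]$, separately for each time, neuron and point. Our results hold for every such trajectory.

An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence the chain rule holds for any of these choices, and

$$\dot{\mathcal L}=-|\dot\theta|^2\quad\text{almost everywhere.}\tag{3}$$

Trajectories exist locally because the right-hand side is upper semicontinuous with compact convex values [19]. They are global because (3) gives $|\theta(t)-\theta(0)|^2\le t\mathcal L(0)$.

Let $J_v$ be the Jacobian with respect to the output weights. As in [1], set $G_v=J_vJ_v^\top$, let $G_v^\infty$ be its mean at initialization, and let $\lambda_0=\lambda_{\min}(G_v^\infty)$. This number does not depend on $m$ or $\gamma$.

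## 3 Width Threshold for Exponential Convergence

We first record that neither the limiting Gram matrix nor the expressive power of the networks deteriorates with $d$ or $k$.

**Proposition 3.1.** *Under Assumption 2.1, $\lambda_0\ge c$. Moreover, $\mathcal L$ attains the value zero whenever $m\ge2n_o+n_b$.*

**Theorem 3.2** (Sufficient Width)**.** *Let Assumption 2.1 hold, and let $\gamma\in[0,1]$ and $\delta\in(0,1)$. If*

$$m\ge C\Big(d+\log\frac k\delta+\gamma^2kD\log^{p+1}\frac2\delta\Big),$$

*then with probability at least $1-\delta$, every trajectory satisfies (2).*

Both statements are proved in Appendix B. The main result of this section is the following converse, proved in Appendix C.

**Theorem 3.3** (Necessary Width)**.** *Let Assumption 2.1 hold and let $\gamma=1$. Put $\omega=kd$. If the only interior point is the origin, one may instead put $\omega=2^k$. There is a constant $c_0>0$ such that, if*

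$$m\le M:=\frac{c_0D}{\omega\log^6D},$$

*then with probability at least $1-e^{-M}-C/D$, every trajectory satisfies*

$$\mathcal L(0)\le CD^3\qquad\text{and}\qquad\mathcal L(t)\ge cD^{-16}\quad\text{for }0\le t\le M .$$

*On this event, $\mathcal L(t)\le e^{-\lambda t}\mathcal L(0)$ can hold for all $t$ only if $\lambda\le C(\log D)/M$.*

The lower bound on the loss is polynomially small, so Theorem 3.3 is a statement about the rate. A constant lower bound appears in Section 4.

**Corollary 3.4.** *Fix $n_o,n_b,\rho,\nu,p$ and $\varepsilon>0$, and let $\gamma=1$. Along any sequence of problems satisfying Assumption 2.1, the following hold with probability tending to one.*

1. *Suppose $\min(d,k)\to\infty$. Then (2) holds if $m\ge D^{1+\varepsilon}$ and fails if $m\le D^{1-\varepsilon}$.*
2. *Suppose $k$ is fixed and $d\to\infty$. Then (2) holds if $m\ge d^{k-1+\varepsilon}$ and fails if $m\le d^{k-2-\varepsilon}$. If the only interior point is the origin, it fails whenever $m\le d^{k-1-\varepsilon}$.*

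*In each case of failure, (2) also fails with $\lambda_0$ replaced by any fixed positive number.*

*Proof.* In the first case $kd=D^{o(1)}$ (Appendix A). In the second, $D\sim d^{k-1}/(k-1)!$. In each range of failure we eventually have $m\le M$, and $(\log D)/M\to0$. Apply Theorem 3.2 with $\delta=1/D$, Theorem 3.3 and Proposition 3.1. $\square$

**Sharp Exponents** In this setting, the power $6$ of the binomial coefficient in (1) can be lowered to $1$. It cannot be lowered further, even at the price of an arbitrary polynomial in $d$ and $k$. For $k=d$, the threshold is $4^{d+o(d)}$, whereas (1) requires $4^{6d+o(d)}$. For the Poisson equation, the worst-case threshold is $d^{1+o(1)}$, whereas (1) requires $d^{20}$.

**Why Narrow Networks Are Slow** The proof of Theorem 3.3 compares two distances, which we describe up to logarithmic factors. Every global minimizer is at distance at least $\sqrt D$ from the initialization. On the other hand, homogeneity bounds the time integral of the loss, and this limits the distance travelled by time $T$ to $\sqrt{\omega(m+T)}$. The argument does not require the flow to be close to its linearization.

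*Remark* 3.5. Splitting can create a dependence on dimension that was absent before. Take the operator $\partial_1^k$ and $p=k+1$, with the origin as the interior point and fixed boundary points in the $(x_1,x_2)$-plane. The unsplit loss does not involve the other coordinates, so [1, Theorem 3.2] gives a sufficient width independent of $d$. The finest splitting needs width $d^{k-1-o(1)}$ for (2). This supports the suggestion in [1, Remark 4.4] to split off only the derivatives that the equation uses.

## 4 Permanent Failure and Its Removal

### 4.1 A Problem on Which the Flow Never Converges

Theorem 3.3 leaves open the possibility that a narrow network converges after a long wait. The next example excludes this in a smaller range of widths. The proof is in Appendix D.

**Theorem 4.1.** *Let Assumption 2.1 hold with $p=2$, $\gamma=1$ and $\|A_i\|_F^2\le d$. Let the interior points be $0$ and $\pm e_1/8$, with $f(0)=1$ and $f(\pm e_1/8)=0$. There are an absolute constant $\kappa>0$ and a constant $k_0$ with the following property. If $d\ge k\ge k_0$ and $m\le D^\kappa$, then with probability at least $1-CD^{-\kappa}$, every trajectory satisfies*

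$$\mathcal L(t)\ge\tfrac16\qquad\text{for all }t\ge0 .$$

At initialization, each neuron of $\phi_L$ is active at the origin with probability $1/2$. By time $D^{-1/2}$, training has switched all of them off there, and none is ever switched on again. Since $D\ge2^{k-1}$ when $d\ge k$, the width needed for convergence is exponential in the order of the equation.

### 4.2 Rescaling the Output Weights

Both lower bounds use output vectors of length $\sqrt D$. Theorem 3.2 immediately shows that shortening them is enough to restore convergence.

**Corollary 4.2.** *Let Assumption 2.1 hold and let $\gamma\le(kD)^{-1/2}$. If $m\ge C\big(d+\log k+\log^{p+1}(2/\delta)\big)$, then (2) holds with probability at least $1-\delta$.*

The loss, the architecture and the rate $\lambda_0$ are unchanged. For $k=d$, the width needed for (2) drops from $4^{d+o(d)}$ to $O(d)$. The last network still has $D$ outputs, so the number of parameters remains large.

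## 5 Conclusion

For the finest splitting with sign initialization, and for the problems considered here, the width required for exponential convergence is governed by the number of outputs of the last auxiliary network. This determines the exponent of the binomial factor in [1, Theorem 4.3] for this splitting, and gives necessary conditions of the kind requested there.

Several questions remain. For fixed $k$ and a general collocation set, our bounds differ by a factor $d$, up to logarithms. We have not optimized $\kappa$, and do not know whether permanent failure persists up to width $D^{1-o(1)}$. We do not track the dependence on $p$ or on the number of points. Coarser splittings, lower-order terms and discrete-time optimizers are not covered.

## References

[1] C. Song, Y. Park, M. Kang. How does PDE order affect the convergence of PINNs? *NeurIPS*, 2024.

[2] M. Raissi, P. Perdikaris, G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378:686–707, 2019.

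[3] Y. Gao, Y. Gu, M. Ng. Gradient descent finds the global optima of two-layer physics-informed neural networks. *ICML*, 2023.

[4] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.

[5] X. Xu, T. Du, W. Kong, B. Shan, Y. Li, Z. Huang. Convergence analysis of natural gradient descent for over-parameterized physics-informed neural networks. arXiv:2408.00573.

[6] B. Jin, L. Wu. Convergence of stochastic gradient methods for wide two-layer physics-informed neural networks for the Poisson equation. arXiv:2508.21571.

[7] B. Jin, L. Wu. On the extreme eigenvalues of the Gram matrix in physics-informed neural networks for the Poisson equation. arXiv:2608.22426.

[8] Z. Lyu. Checkable NTK positivity and finite-width gradient descent for scalar- and vector-valued PINNs with strong-form, weak-form, and nonlocal linear constraints. arXiv:2610.04357.

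[9] Y. Park, C. Song, M. Kang. Beyond derivative pathology of PINNs: variable splitting strategy with convergence analysis. arXiv:2409.20383.

[10] Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. arXiv:1909.12292.

[11] A. Munteanu, S. Omlor, Z. Song, D. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. arXiv:2206.12802.

[12] D. Holzmüller, I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. arXiv:2002.04861.

[13] E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791.

[14] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.

[15] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

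[16] Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. arXiv:2101.09612.

[17] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.

[18] E. Candès, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* 59:1207–1223, 2006.

[19] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] M. Talagrand. An isoperimetric theorem on the cube and the Kintchine–Kahane inequalities. *Proc. Amer. Math. Soc.* 104:905–909, 1988.

[22] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8:1–230, 2015.

## A Notation and Tools

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Put $[m]=\{1,\dots,m\}$ and $\Lambda=\log D$.

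**Counting** We have $d,k\le D$ and $2^{\min(d,k)-1}\le D\le2^{d+k}$. Also $D\ge\max(d,k)^j/j!$ for every $j<\min(d,k)$. Hence $kd=D^{o(1)}$ as $\min(d,k)\to\infty$.

Each entry $v_\alpha$ appears in $Hv$ once for each nonzero coordinate of $\alpha$. Therefore

$$|v|^2\le\|Hv\|_F^2\le\min(d,k)|v|^2\le3\Lambda|v|^2,\qquad D_{\ell-1}\le D_\ell\le dD_{\ell-1}.\tag{4}$$

For each $i$, the matrices $\mu_{1i},\dots,\mu_{Li}$ have $d\sum_{\ell<L}D_\ell=(k-1)D$ entries in total.

**Concentration** We use three published results.

**(F1)** [20, Theorem 4.6.1] Let $X$ be an $a\times b$ matrix whose entries are independent, each a standard Gaussian or a uniform sign. With probability at least $1-2e^{-t^2}$, every unit vector $z$ satisfies $\big||Xz|-\sqrt a\big|\le C(\sqrt b+t)$.

**(F2)** [21] A convex $l$-Lipschitz function of independent uniform signs deviates from its median by more than $t$ with probability at most $4e^{-t^2/(16l^2)}$. In particular, if it is nonnegative, its median is within $Cl$ of its $L^2$ norm.

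**(F3)** [22, Theorem 4.1.1] If an $a\times b$ matrix $Y$ is linear in independent uniform signs, then $\mathbb P(\|Y\|\ge t)\le(a+b)e^{-t^2/(2\mathsf v)}$, where $\mathsf v=\max(\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|)$.

## B Proofs of Proposition 3.1 and Theorem 3.2

In the next two lemmas, $x_1,\dots,x_n$ denotes the list of all collocation points. Define

$$\psi(w)=\big(\sigma(w\cdot y_i),\ \sigma'(w\cdot y_i)\bar w\big)_{i\le n}\in\mathbb R^{n(d+1)},\qquad\Sigma=\mathbb E\,\psi(w)\psi(w)^\top .$$

**Lemma B.1.** *There is a constant $c_\Sigma>0$ such that $\Sigma\succeq c_\Sigma I$ for every $d\ge1$.*

*Proof.* Let $\mathbf z=(\xi_i,\eta_i)_{i\le n}$ be a unit vector, with $\xi_i\in\mathbb R$ and $\eta_i\in\mathbb R^d$. Then

$$\mathbf z\cdot\psi(w)=\sum_i\big[\xi_i\,\sigma(w\cdot y_i)+(\eta_i\cdot\bar w)\,\sigma'(w\cdot y_i)\big].$$

Suppose this vanishes for all $w$. Fix $\bar w$ such that the numbers $\bar w\cdot x_i$ are distinct. As functions of $b$, the summands are truncated powers of degrees $p$ and $p-1$ at distinct knots, and these are linearly independent. Thus $\xi_i=0$ and $\eta_i\cdot\bar w=0$. Such $\bar w$ are dense, so $\mathbf z=0$, a contradiction. Hence $\mathbf z^\top\Sigma\mathbf z>0$.

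The expression depends on $\bar w$ only through its projection on the span of the $x_i$ and $\eta_i$. By rotation invariance, we may therefore compute $\mathbf z^\top\Sigma\mathbf z$ in dimension $2n$. There it is a positive continuous function on the compact set of $\rho$-separated configurations and unit vectors $\mathbf z$. $\square$

**Lemma B.2.** *Let $w_1,\dots,w_m$ be independent standard Gaussian vectors, with $m\ge C(d+\log(1/\delta))$. With probability at least $1-\delta$,*

$$\frac1m\sum_r\psi(\tilde w_r)\psi(\tilde w_r)^\top\succeq\frac12\Sigma\qquad\text{whenever}\qquad\sum_r|\tilde w_r-w_r|^2\le cm .$$

*Proof.* For a unit vector $\mathbf z$ as above, let $T_{\mathbf z}w=(w\cdot y_i,\eta_i\cdot\bar w)_{i\le n}\in\mathbb R^{2n}$. Its coordinates are Gaussian with variance at most one. Choose a compactly supported Lipschitz function $\vartheta:\mathbb R^{2n}\to[0,1]$ that equals one on a large ball, and put

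$$\Psi_{\mathbf z}(w)=\vartheta(T_{\mathbf z}w)\,(\mathbf z\cdot\psi(w))^2 .$$

A ball of constant radius suffices to ensure $\mathbb E\Psi_{\mathbf z}\ge\mathbf z^\top\Sigma\mathbf z-c_\Sigma/8$ for all $\mathbf z$. Moreover $0\le\Psi_{\mathbf z}\le C$, and

$$|\Psi_{\mathbf z}(w)-\Psi_{\mathbf z'}(w')|\le C\Big(|w-w'|+|\mathbf z-\mathbf z'|+\sum_i|(\eta_i-\eta_i')\cdot\bar w|\Big).$$

By (F1), the matrix with rows $w_r$ has norm at most $C\sqrt m$ with probability at least $1-\delta/2$. On this event, both $m^{-1}\sum_r\Psi_{\mathbf z}(w_r)$ and $\mathbb E\Psi_{\mathbf z}$ are $C$-Lipschitz in $\mathbf z$.

Apply Hoeffding's inequality on a net of the sphere of small constant mesh, which has at most $e^{Cd}$ points. Outside a further event of probability $\delta/2$, the two functions differ by at most $c_\Sigma/8$ for every $\mathbf z$.

Replacing $w_r$ by $\tilde w_r$ changes the empirical average by at most $C\sqrt c\le c_\Sigma/8$. Since $(\mathbf z\cdot\psi)^2\ge\Psi_{\mathbf z}$, Lemma B.1 gives the claim. $\square$

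*Proof of Proposition 3.1.* There are deterministic matrices $B_{\ell\alpha}$ such that

$$F(\theta)=m^{-1/2}\sum_{\ell,\alpha,r}(v_{\ell r})_\alpha B_{\ell\alpha}\psi(w_{\ell r}).$$

Consequently,

$$G_v=\sum_{\ell,\alpha}B_{\ell\alpha}\Big(\frac1m\sum_r\psi(w_{\ell r})\psi(w_{\ell r})^\top\Big)B_{\ell\alpha}^\top,\qquad G_v^\infty=\sum_{\ell,\alpha}B_{\ell\alpha}\Sigma B_{\ell\alpha}^\top.\tag{5}$$

The block row $(B_{\ell\alpha})_{\ell,\alpha}$ maps the values and gradients of the networks to $F$. Retain only its columns for first derivatives at interior points and for values of $\phi_0$ at boundary points. Each retained column has at most one nonzero entry, so the rows become orthogonal. Their squared lengths are $1/n_o$, $\|A_i\|_F^2/n_o$ or $\nu/n_b$. Therefore $\lambda_0\ge c_\Sigma\min(1/n_o,\nu/n_b)$.

By Lemma B.1, the vectors $\psi(w)$ span the whole space. Thus any $j$ independent linear conditions on the values and gradients of a scalar network at the collocation points can be met with $j$ neurons.

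Choose $v$ with $A_i^\top v\ne0$ for all $i$. Set $\phi_L=v\varphi$, where $\varphi(x_i)=0$ and $(A_i^\top v)\cdot\nabla\varphi(x_i)=f(x_i)$ at the interior points. Set $\phi_\ell=0$ for $0<\ell<L$. Finally, let $\phi_0$ depend only on $e\cdot x$, where the unit vector $e$ separates the collocation points. By the case $d=1$, it can have zero derivative at the interior points and the prescribed boundary values using $n_o+n_b$ neurons. All residuals then vanish. $\square$

*Proof of Theorem 3.2.* Let $q\ge2$. Apply Khintchine's inequality to the output signs, followed by Gaussian moment bounds. At initialization, every scalar value or first derivative of a network at a collocation point has $L^q$ norm at most $C\gamma q^{(p+1)/2}$. The same bound, multiplied by $\|A_i\|_F$, holds for $\langle A_i,\nabla\phi_L(x_i)\rangle$. Summing over the residuals gives

$$\|\mathcal L(0)\|_{L^{q/2}}\le C(1+\gamma^2kD\,q^{p+1}).\tag{6}$$

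Take $q=2+2\log(2/\delta)$. By Markov's inequality, $\mathcal L(0)\le C(1+\gamma^2kD\log^{p+1}(2/\delta))$ with probability at least $1-\delta/2$.

Apply Lemma B.2 at each level with failure probability $\delta/(2k)$. By (5), $G_v\succeq G_v^\infty/2$ as long as $|\theta-\theta(0)|^2\le cm$. During that time $|\dot\theta|^2\ge\mathbf r^\top G_v\mathbf r\ge\lambda_0\mathcal L$. Then (3) gives (2), and also

$$-\frac d{dt}\sqrt{\mathcal L}\ge\frac{\sqrt{\lambda_0}}2|\dot\theta| .$$

So $|\theta(t)-\theta(0)|^2\le4\mathcal L(0)/\lambda_0$. The assumption on $m$ makes this less than $cm$, and the trajectory never leaves the ball. $\square$

## C Proof of Theorem 3.3

### C.1 Distance Travelled by the Flow

**Lemma C.1.** *Let $\gamma=1$, and let $\omega$ be as in Theorem 3.3. There is a fixed convex combination $X$ of the $\chi^2_m$ variables $\sum_r(w_{\ell r}(0))_j^2$ such that every trajectory satisfies*

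$$\int_0^T\mathcal L\,dt\le C\omega(m+X+T).\tag{7}$$

*If $\mathcal L(0)\le CD^3$ and $T\le D$, then also*

$$\sup_{t\le T}|\theta(t)-\theta(0)|^2\le C\Lambda\Big(1+\int_0^T\mathcal L\,dt\Big).\tag{8}$$

*Proof.* Suppose that the scaling $\theta_j\mapsto\tau^{q_j}\theta_j$, with $q_j\ge0$, multiplies each component $F_a$ by $\tau^{\pi_a}$, where $1\le\pi_a\le\bar\pi$. Put $Q=\frac12\sum_jq_j\theta_j^2$. Euler's identity gives

$$\dot Q=-\sum_a\pi_a\mathbf r_a(\mathbf r_a+F_a^*)\le-\mathcal L+\tfrac12\bar\pi|F^*|^2 .$$

Hence $\int_0^T\mathcal L\le Q(0)+C\bar\pi T$. Both scalings below multiply each relevant preactivation by a power of $\tau$, so the choice of $\sigma''(0)$ does not affect the identity.

In general, take exponent $1$ on all hidden weights and $0$ on all output weights. Then every $\pi_a$ equals $p$, and (7) follows with $\omega=kd$.

Now suppose the only interior point is the origin. For $1\le\ell\le L$, give the biases of level $\ell$ the exponent $q_\ell=(p/(p-1))^{L-\ell}$. Give the output weights of level $0$ the exponent $q_0=pq_1$, and all other weights the exponent $0$.

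For $\ell\ge1$, $\phi_\ell(0)$ has degree $pq_\ell$ and $\nabla\phi_\ell(0)$ has degree $(p-1)q_\ell$. Thus both terms of the $\ell$th matching residual have degree $pq_\ell$. The PDE prediction has degree $p-1$, and the boundary predictions have degree $q_0$. Since $\sum_\ell q_\ell\le C2^k$ and $\sum_rv_{0r}(0)^2=m$, (7) follows with $\omega=2^k$.

For (8), put $t_0=D^{-3}$. The Cauchy–Schwarz inequality, (3) and integration by parts give

$$\Big(\int_0^T|\dot\theta|\Big)^2\le\log\Big(1+\frac T{t_0}\Big)\int_0^T(t+t_0)(-\dot{\mathcal L})\le C\Lambda\Big(t_0\mathcal L(0)+\int_0^T\mathcal L\Big).\qquad\square$$

### C.2 Distance to the Global Minimizers

Put $D'=D_{L-1}$. Let $U\in\mathbb R^{D'\times m}$, $W\in\mathbb R^{d\times m}$ and $V\in\mathbb R^{D\times m}$ have columns $v_{L-1,r}(0)$, $\bar w_{L-1,r}(0)$ and $v_{Lr}(0)$, respectively.

**Lemma C.2.** *Let $\gamma=1$ and fix $B\ge1$, on which the constants may depend. There is $c_1>0$ such that, if $m\le c_1D\Lambda^{-6}$, the following holds with probability at least $1-C/D$. For all $\tilde U,\tilde W,\tilde V$ within Frobenius distance $R=c_1\sqrt D\,\Lambda^{-5/2}$ of $U,W,V$, and all $\xi,\eta\in\mathbb R^m$ with $|\xi|\le D^B|\eta|$,*

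$$\big\|\tilde U\operatorname{diag}(\xi)\tilde W^\top-H(\tilde V\eta)\big\|_F\ge c\sqrt D\,\Lambda^{-3/2}|\eta| .\tag{9}$$

*Proof.* Since $m\ge1$, taking $c_1$ small forces $D$ to be large. We may assume $\eta\ne0$.

If $k=2$, then $D'=1$ and $D=d$. The matrix in (9) is $(\tilde W\xi'-\tilde V\eta)^\top$ for some $\xi'\in\mathbb R^m$. By (F1), the $d\times2m$ matrix $[W,V]$ has least singular value at least $\sqrt d/2$, with probability at least $1-2e^{-cd}$. The perturbation changes this by at most $2R$, and (9) follows.

Now let $k\ge3$ and put $N=dD'$. Then $d\le D'\le D\le N$, so $D'\ge\sqrt D$.

**Step 1: column submatrices.** For each nonempty $S\subset[m]$, apply (F1) to the column submatrices $U_S$ and $W_S$, with $t^2=3|S|\Lambda$. Put $K=c_2D'/\Lambda$ with $c_2$ small. A union bound shows that, with probability at least $1-C/D$,

$$\|U_S\|^2,\ \|W_S\|^2\le C(D'+|S|\Lambda)\ \text{ for all }S,\qquad\sigma_{\min}(U_S)\ge\tfrac12\sqrt{D'}\ \text{ if }|S|\le K.\tag{10}$$

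If $m>K$ and $c_1\le c_2$, then $d\ge\Lambda^5$. In that case the same event, with $|S|=1$, places the squared length of every column of $W$ in $[d/4,4d]$.

For $\xi\in\mathbb R^m$, let $S(t)=\{r:\xi_r^2>t\}$. Then

$$U\operatorname{diag}(\xi)^2U^\top=\int_0^{\|\xi\|_\infty^2}U_{S(t)}U_{S(t)}^\top\,dt,$$

and likewise for $W$. Thus (10) gives

$$\|U\operatorname{diag}\xi\|^2,\ \|W\operatorname{diag}\xi\|^2\le C\big(D'\|\xi\|_\infty^2+\Lambda|\xi|^2\big).\tag{11}$$

**Step 2: removing the large entries of $\xi$.** Call $(S,\xi^\circ,\eta)$ *admissible* if $|S|\le K$, the vector $\xi^\circ$ vanishes on $S$, and

$$|\xi^\circ|^2+|\eta|^2=1,\qquad\|\xi^\circ\|_\infty\le C_1\Lambda/\sqrt{D'} .$$

When $m\le K$, we also require $S=[m]$. We claim that, after rescaling $(\xi,\eta)$, an admissible triple is obtained by setting the entries of $\xi$ in some set $S$ to zero.

This is clear if $m\le K$. Otherwise put $j_*=\lceil2(B+1)\Lambda\rceil$ and $K'=\lfloor K/j_*\rfloor\ge cD'/\Lambda^2$. Let $\xi^{(j)}$ be $\xi$ with its $jK'$ largest entries in absolute value set to zero, and let $t_j=|(\xi^{(j)},\eta)|$.

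Since $t_0/t_{j_*}\le1+D^B<2^{j_*}$, some $j\in[j_*]$ satisfies $t_{j-1}\le2t_j$. For this $j$,

$$\|\xi^{(j)}\|_\infty\le|\xi^{(j-1)}|/\sqrt{K'}\le2t_j/\sqrt{K'} .$$

Dividing by $t_j$ proves the claim. For every admissible triple, (11) gives

$$\|U\operatorname{diag}\xi^\circ\|,\ \|W\operatorname{diag}\xi^\circ\|\le C\Lambda.\tag{12}$$

**Step 3: the unperturbed matrix.** Let $P$ be the orthogonal projection onto the complement of the range of $U_S$, and let

$$Y=U\operatorname{diag}(\xi^\circ)W^\top-H(V\eta).$$

We show that, outside a further event of probability $C/D$, all admissible triples satisfy

$$\|PY\|_*\ge c\sqrt{dN}\,\Lambda^{-3/2},\qquad\|Y\|_F\le C\sqrt N.\tag{13}$$

Fix a triple. Condition on $U_S$ and on a matrix $W$ satisfying the bounds of Step 1. Then $P$ is fixed and has rank at least $D'/2$, and $Y$ is linear in the remaining independent signs. By (4) and (12), this linear map is $C\Lambda$-Lipschitz into the Frobenius norm. Direct computation gives

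$$\mathbb EYY^\top=\big(\|W\operatorname{diag}\xi^\circ\|_F^2+d|\eta|^2\big)I_{D'},\qquad\mathbb EY^\top Y=D'\big(W\operatorname{diag}(\xi^\circ)^2W^\top+|\eta|^2I_d\big).$$

The scalar in the first formula lies in $[d/4,4d]$. Hence $\mathbb E\|PY\|_F^2\ge N/8$ and $\mathbb E\|Y\|_F^2\le4N$. The parameter $\mathsf v$ in (F3) is at most $CD'\Lambda^2$.

By (F2) and (F3), with probability greater than $1/2$ we have both $\|PY\|_F^2\ge N/16$ and $\|Y\|\le C\sqrt{D'}\Lambda^{3/2}$. Since $\|PY\|_*\ge\|PY\|_F^2/\|Y\|$, the median of $\|PY\|_*$ is at least $c\sqrt{dN}\Lambda^{-3/2}$.

The function $\|PY\|_*$ is convex and $C\sqrt d\,\Lambda$-Lipschitz in the signs. By (F2), the bounds (13) fail for the fixed triple with probability at most $8\exp(-cN\Lambda^{-5})$.

For each $S$, take a $D^{-3}$-net of the admissible pairs $(\xi^\circ,\eta)$. There are at most $e^{Cm\Lambda}$ net points over all $S$, so the union bound succeeds when $c_1$ is small. The map $(\xi^\circ,\eta)\mapsto Y$ is $CD^2$-Lipschitz into the nuclear norm. This extends (13) from the nets to all admissible triples.

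**Step 4: perturbation.** Rescale $(\xi,\eta)$ as in Step 2, and let $Z$ be the matrix in (9). Choose a subspace of dimension $|S|$ containing the range of $\tilde U_S$, and let $\tilde P$ project onto its orthogonal complement. Then

$$\tilde PZ=\tilde P\tilde Y,\qquad\tilde Y=\tilde U\operatorname{diag}(\xi^\circ)\tilde W^\top-H(\tilde V\eta).$$

The projections $P$ and $\tilde P$ have equal rank, and $I-P=U_SU_S^+$, where $U_S^+$ is the pseudoinverse. Hence (10) gives

$$\|\tilde P-P\|_F=\sqrt2\,\|\tilde P(I-P)\|_F=\sqrt2\,\|\tilde P(U_S-\tilde U_S)U_S^+\|_F\le3R/\sqrt{D'} .$$

Expand $\tilde Y-Y$ in the three perturbations. By (4) and (12), each linear term has Frobenius norm at most $C\Lambda R$, and so nuclear norm at most $C\sqrt d\,\Lambda R$. The quadratic term is $(\tilde U-U)\operatorname{diag}(\xi^\circ)(\tilde W-W)^\top$. Its nuclear norm is at most $R^2\|\xi^\circ\|_\infty\le C\sqrt d\,\Lambda R$, because $R\le\sqrt N$. Therefore

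$$\sqrt d\,\|Z\|_F\ge\|\tilde PZ\|_*\ge\|PY\|_*-\|\tilde P-P\|_F\|Y\|_F-\|\tilde Y-Y\|_*\ge\sqrt d\,\big(c\sqrt N\Lambda^{-3/2}-C\Lambda R\big).$$

For small $c_1$ this proves (9), since $N\ge D$ and $|\eta|\le1$. $\square$

### C.3 Completion of the Proof

As before, taking $c_0$ small forces $D$ to be large. By (6) with $q=2$ and Markov's inequality, $\mathcal L(0)\le CD^3$ outside an event of probability $1/D$. Outside a further event of probability $C/D$, all initial hidden weights have length at most $D$, and Lemma C.2 holds with $B=p+9$.

By convexity, $\mathbb Ee^{X/4}\le2^{m/2}$. So $X\le6M$ outside an event of probability $e^{-M}$. Lemma C.1 now gives, for $t\le M$,

$$|\theta(t)-\theta(0)|^2\le C\Lambda\omega M=Cc_0D\Lambda^{-5}\le R^2 .$$

In particular, every vector $v_{\ell r}(t)$ and $w_{\ell r}(t)$ has length at most $2D$.

Fix $t\le M$ and an index $i$ with $|f(x_i)|=1$. If $|s_i|\ge1/2$, then $\mathcal L(t)\ge1/(8n_o)$. Otherwise

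$$\tfrac12\le|\langle A_i,\nabla\phi_L(x_i)\rangle|\le CD^4\max_r\,(w_{Lr}\cdot y_i)_+^{p-1}.$$

Put $\eta_r=\sigma(w_{Lr}\cdot y_i)$ and $\xi_r=\sigma'(w_{L-1,r}\cdot y_i)$. Since $p/(p-1)\le2$, we have $|\eta|\ge cD^{-8}$. Also $|\xi|\le CD^p$, so $|\xi|\le D^B|\eta|$.

With the weights at time $t$, the matrix in (9) is $\sqrt m\,\mu_{Li}$. As $m\le D\Lambda^{-3}$, Lemma C.2 gives $\|\mu_{Li}\|_F\ge cD^{-8}$. Thus $\mathcal L(t)\ge cD^{-16}$. Taking $t=M$ gives the bound on $\lambda$. $\square$

## D Proof of Theorem 4.1

Put $\Pi=D^\kappa$. Given $\kappa$, choose $k_0$ so large that $\Pi$ exceeds $d$, $k$, $\Lambda$ and all the constants that occur below.

In this appendix, $a\lesssim b$ means $a\le\Pi^{C}b$ with an absolute exponent $C$ that does not depend on $\kappa$. The symbols $\asymp$ and $O(\cdot)$ have the corresponding meanings. We use finitely many such estimates and choose $\kappa$ small at the end. A quantity that is $O(D^{-1/8})$ is then negligible compared with one that is $\gtrsim1$. By (4), $D_{L-2}\asymp D_{L-1}\asymp D$.

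Index the interior points by $i\in\{0,+,-\}$. For a neuron $(v,w)$, put

$$z_i=(w\cdot y_i)_+,\qquad\zeta=\max_iz_i,\qquad w_\perp=(w_2,\dots,w_d).$$

Let $\chi_i=\sigma''(w\cdot y_i)/2\in[0,1]$, so that $\chi_i\,(w\cdot y_i)=\chi_iz_i=z_i$. We write $\sum_{(\ell)}$ for a sum over the neurons of level $\ell$.

### D.1 Initialization

With probability at least $1-C/\Pi$, the following hold at time zero.

**(a)** $\mathcal L(0)\le CD^3$, and $|w|\le\Pi$ for every neuron. At level $L$, $|A_i^\top v|\lesssim1$.

**(b)** For $\ell\in\{L-1,L\}$, the $m(d+1)$ matrices $v_{\ell-1,r}e_j^\top$ and $Hv_{\ell r}$ have squared Frobenius norms $\asymp D$ and pairwise inner products $O(\sqrt D)$.

**(c)** At level $L$, $|w_1|\ge\Pi^{-2}$.

**(d)** At level $L-1$, $\Gamma(w):=|w_\perp|^2-w_1^2-b^2\ge2$.

Part (a) follows from (6), Gaussian tails, and Markov's inequality with $\mathbb E|A_i^\top v|^2\le d$. In (b), each inner product has mean zero and variance at most $d^2D$, so Chebyshev's inequality suffices. Part (c) follows from the bound on the Gaussian density.

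For (d), we use $D\le4^d$ to get

$$\mathbb P(\Gamma<2)\le e^{1/2}\,\mathbb Ee^{-\Gamma/4}=2e^{1/2}(2/3)^{(d-1)/2}\le CD^{-1/7}.$$

A union bound over the neurons suffices when $\kappa\le1/14$. The rest of the proof is deterministic.

### D.2 Velocities of the Neurons

For $\ell\in\{L-1,L\}$, say that $\mu_\ell$ is *regular* if $|v-v(0)|\lesssim1$ and $|w|\lesssim1$ at levels $\ell-1$ and $\ell$. In that case (b) remains true for this $\ell$, and the Gram matrix of the matrices in (b) is diagonally dominant. We have

$$\sqrt m\,\mu_{\ell i}=\sum_{(\ell-1)}2z_i\,v\bar w^\top-\sum_{(\ell)}z_i^2\,Hv,$$

and therefore

$$\|\mu_{\ell i}\|_F^2\asymp D\Big(\sum_{(\ell-1)}|\bar w|^2z_i^2+\sum_{(\ell)}z_i^4\Big).\tag{14}$$

In particular, each coefficient in this expansion is $O(\|\mu_{\ell i}\|_F/\sqrt D)$. When $\mu_{\ell i}$ is paired with one of the matrices in (b), the off-diagonal terms thus contribute $O(\|\mu_{\ell i}\|_F)$.

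We now list the contributions to $\dot w$. In (15) and (16), the left side is exact and the right side assumes regularity.

The residuals $\mu_{\ell i}$ contribute to a neuron of level $\ell$ the term

$$\frac2{3\sqrt m}\sum_i\langle\mu_{\ell i},Hv\rangle z_iy_i=-\tau\sum_iz_i^3y_i+\sum_iO(\|\mu_{\ell i}\|_F)\,z_iy_i,\tag{15}$$

where $\tau=2\|Hv\|_F^2/(3m)\asymp D$.

The residuals $\mu_{Li}$ contribute to a neuron of level $L-1$ the term

$$-\frac2{3\sqrt m}\sum_i\big[(v^\top\mu_{Li}\bar w)\chi_iy_i+z_i(\mu_{Li}^\top v,0)\big]=-\tau'\sum_i\big[|\bar w|^2z_iy_i+z_i^2(\bar w,0)\big]+O\Big(\sum_i\|\mu_{Li}\|_F\Big),\tag{16}$$

where $\tau'=4|v|^2/(3m)\asymp D$.

The PDE residuals contribute to a neuron of level $L$ the term

$$-\frac2{3\sqrt m}\sum_is_i\big[(v^\top A_i\bar w)\chi_iy_i+z_i(A_i^\top v,0)\big].\tag{17}$$

When $\mu_L$ is regular, (a) gives $|A_i^\top v|\lesssim1$. There are no other contributions at these two levels.

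### D.3 The Last Network Switches Off at the Origin

Let $t_1=D^{-1/2}$. By (7) and (a), $\int_0^{t_1}\mathcal L\lesssim1$. Monotonicity of the loss and the Cauchy–Schwarz inequality give

$$\mathcal L(t)\lesssim D^{1/2}\ \text{ for }t\ge t_1,\qquad\int_0^{t_1}\sqrt{\mathcal L}\,dt\lesssim D^{-1/4}.\tag{18}$$

By (8), $|\theta(t)-\theta(0)|\lesssim1$ on $[0,t_1]$. So $\mu_{L-1}$ and $\mu_L$ are both regular on this interval.

**Level $L-1$.** Since $\frac12\nabla\Gamma\cdot y_i=-w\cdot y_i$, formulas (15) and (16) give

$$\tfrac12\dot\Gamma=\tau\sum_iz_i^4+\tau'\big(|\bar w|^2-|w_\perp|^2+w_1^2\big)\sum_iz_i^2+O(\sqrt{\mathcal L})\ge-O(\sqrt{\mathcal L}).$$

By (d) and (18), $|w_\perp(t_1)|\ge1$.

**Level $L$.** By (15) and (17), $\dot w=-\tau\sum_iz_i^3y_i+O(\sqrt{\mathcal L})$. Put $q=|w_1|/8$. Then $\zeta=(b/2+q)_+$, and the smaller of $z_\pm$ is $\zeta'=(b/2-q)_+$. While $q>0$,

$$\zeta^3-\zeta'^3\le\min(\zeta^3,6q\zeta^2)\le\frac{7q\zeta^3}{q+\zeta}.$$

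Using $y_i\cdot y_j\ge0$ and $|y_i|^2\ge1/4$, we obtain almost everywhere

$$\dot q\ge-\frac{7\tau}{64}\,\frac{q\zeta^3}{q+\zeta}-O(\sqrt{\mathcal L}),\qquad\dot\zeta\le-\frac\tau4\zeta^3+O(\sqrt{\mathcal L}).$$

Consider $\Phi=q^2/(q+\zeta)$. It satisfies $0\le\partial_q\Phi\le2q/(q+\zeta)$ and $\partial_\zeta\Phi=-q^2/(q+\zeta)^2$. Hence

$$\dot\Phi\ge\Big(\frac14-\frac{14}{64}\Big)\frac{\tau q^2\zeta^3}{(q+\zeta)^2}-O(\sqrt{\mathcal L})\ge-O(\sqrt{\mathcal L}).$$

By (a) and (c), $\Phi(0)\gtrsim1$. So (18) shows that $q\ge\Phi\gtrsim1$ throughout $[0,t_1]$.

On the other hand, (14) and (18) give $\zeta(t_1)\lesssim D^{-1/8}$. Since $b/2\le\zeta-q$, there is $\varepsilon\gtrsim1$ such that every neuron of level $L$ satisfies

$$b(t_1)/2\le-2\varepsilon.\tag{19}$$

### D.4 It Stays Switched Off

Let $[t_1,t_2)$ be the maximal interval on which the following hold.

1. Every neuron of level $L$ has $b/2<-\varepsilon$.
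2. Every neuron of level $L-1$ has $|w_\perp|>1/2$.
3. At both levels, each $v$ and each $|w|^2$ differs from its value at $t_1$ by less than one.

On this interval $\mu_L$ is regular. We do not assume that $\mu_{L-1}$ is regular.

By condition 1, $s_0=-1$ and this residual contributes nothing to the gradient. Also, each neuron of level $L$ has $w\cdot y_i\ge0$ for at most one $i$. Define

$$E=\sum_i\|\mu_{Li}\|_F^2+s_+^2+s_-^2,\qquad Z_1=\sum_{(L-1)}\sum_iz_i^2,\qquad Z_2=\sum_{(L)}\zeta^2,\qquad Z=Z_1+Z_2 .$$

By (14), (18) and condition 2,

$$\sum_i\|\mu_{Li}\|_F^2\asymp D(Z_1+Z_2^2),\qquad Z_1\lesssim D^{-1/2},\qquad Z_2\lesssim D^{-1/4}.\tag{20}$$

**Decay of $Z$.** At level $L-1$, the exact expression in (15) is $O(D^{3/4}\zeta)$, by (18). Pair $\dot w$ with $\sum_iz_iy_i$, whose length lies between $\zeta/2$ and $3\zeta$.

The first term on the right of (16) contributes at most $-\Pi^{-C}D\zeta^2$. All other terms contribute $O(D\zeta^3+D^{3/4}\zeta^2+\sqrt E\,\zeta)$. Summing over the neurons and using (20), we get

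$$\dot Z_1\le-\Pi^{-C}DZ_1+O(D^{-1/4}E).$$

At level $L$, pair $\dot w$ with $\zeta y_i$, where $i$ is the point at which the neuron is active. Because $f$ vanishes at the outer points,

$$s_\pm=\frac2{\sqrt m}\sum_{(L)}(v^\top A_\pm\bar w)\,z_\pm .$$

The first terms in (17) therefore sum exactly to $-\frac13|y_+|^2(s_+^2+s_-^2)$. The main terms of (15) sum to at most $-\Pi^{-C}DZ_2^2$. The remaining terms are $O(\sqrt E\,Z_2)=O(D^{-1/2}E)$.

Adding the two levels and absorbing the errors yields

$$E\lesssim-\dot Z .$$

By (20), we also have $E\gtrsim DZ^2$. So wherever $Z>0$,

$$\sqrt{EZ}\lesssim\frac{E}{\sqrt{DZ}}\lesssim\frac{-\dot Z}{\sqrt{DZ}} .$$

Integration gives a bound that does not depend on $t_2$:

$$\int_{t_1}^{t_2}\big(E+\sqrt{EZ}\big)\,dt\lesssim Z(t_1)+\sqrt{Z(t_1)/D}\lesssim D^{-1/4}.\tag{21}$$

**Conditions 2 and 3.** At level $L-1$ we have $\zeta\lesssim\sqrt{E/D}$. The exact gradient formulas give

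$$|\dot v|\lesssim\sqrt E\,\zeta+D^{1/4}\zeta^2,\qquad|\dot w_\perp|\lesssim\sqrt{DE}\,\zeta,\qquad|w\cdot\dot w|\lesssim\sqrt{DE}\,\zeta+D^{3/4}\zeta^2 .$$

All three are $O(E)$. At level $L$ we have $\zeta^2\lesssim\sqrt{E/D}$, and

$$|\dot v|\lesssim\sqrt E\,\zeta,\qquad|w\cdot\dot w|\lesssim\sqrt{DE}\,\zeta^2+\sqrt E\,\zeta .$$

Both are $O(E+\sqrt{EZ})$. By (21), the quantities in conditions 2 and 3 change by $O(D^{-1/4})$ on $[t_1,t_2)$.

**Condition 1.** Consider a neuron of level $L$. When it is active at $x_i$, (15) and (17) show that $\dot w$ is a multiple of $y_i$ plus $O(\sqrt E\,\zeta)$. Since $y_0\cdot y_\pm/|y_\pm|^2=16/17$, motion along $y_i$ does not change

$$\frac b2-\frac{16}{17}\,\zeta .$$

The derivative of this quantity is therefore $O(\sqrt{EZ})$.

At almost every time with $\zeta=0$, we have $\dot w=0$. Indeed, if all preactivations are negative, the gradient vanishes. If $w\cdot y_i=0$, then $\dot w$ is a multiple of $y_i$, and $\dot w\cdot y_i=0$ almost everywhere on that set of times.

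Combining (19), (20) and (21), we obtain $b/2\le-2\varepsilon+O(D^{-1/8})$ on $[t_1,t_2)$.

All three conditions thus hold with a uniform margin, and continuity forces $t_2=\infty$. Hence $s_0=-1$ for every $t\ge t_1$, so $\mathcal L(t)\ge1/(2n_o)=1/6$. By (3), the same bound holds for $t\le t_1$. $\square$
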